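# Convergence of interior proximal methods on curved constraint sets. Link with an inertial dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which closed convex sets carry an interior proximal method whose iterates converge for every lower semicontinuous convex objective that has a minimizer on the set and is finite at an interior point. For Bregman methods with a Legendre kernel that is finite on the set, we settle the question for symmetric cones. Such a kernel exists if and only if the cone is a product of half-lines and at most one Lorentz cone. In particular, every finite kernel fails on the $3\times3$ semidefinite cone and on a product of two Lorentz cones. By contrast, every closed convex subset of $\mathbb R^N$ with nonempty interior has a convergent Legendre kernel, if the kernel may blow up at the boundary. The resulting bound on the values exceeds the usual one by an arbitrarily slowly growing factor. Outside the Bregman class, we give a jointly convex energy, for any such set in a Hilbert space, whose alternating minimization (with bounded steps) and steepest descent are both interior and weakly convergent. We also show that steepest descent with a $\varphi$-divergence is not an interior method in general.

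**Keywords:** interior proximal methods, Legendre kernels, mirror descent, symmetric cones, steepest descent method.

## 1. Introduction

Let $C\neq H$ be a closed convex set with nonempty interior in a real Hilbert space $H$. We study the problem

$$(\mathcal P)\qquad \min\{\Phi(x):x\in C\},$$

with optimal value $\Phi_*$ and solution set $S$. The function $\Phi:H\to\mathbb R\cup\{+\infty\}$ is called *admissible* if it is convex and lower semicontinuous, $\operatorname{dom}\Phi$ meets $\operatorname{int}C$, and $S\ne\emptyset$.

An interior proximal method has the form

$$x_0\in\operatorname{int}C,\qquad x_{k+1}=\operatorname{argmin}_x\{\lambda_k\Phi(x)+d(x,x_k)\},\tag{1}$$

where $d$ keeps the iterates in $\operatorname{int}C$. Throughout, $\lambda_k>0$ and $\Lambda_k:=\lambda_0+\dots+\lambda_{k-1}\to+\infty$.

Attouch, Bolte and Redont (2002) read the proximal method as the alternating minimization, or relaxation, of the energy $\Phi(x)+d(x,y)$. They proposed to follow the steepest descent of this energy instead. For quadratic $d$ and smooth $\Phi$, this gives the inertial system

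$$\text{(DIN)}\qquad \ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0 .$$

For a $\varphi$-divergence on the orthant, they deduced convergence from the joint convexity of $d$, and conjectured that the trajectories remain interior. This leads to the question studied here: *on which sets, and with which functions $d$, can one have both interiority and convergence of the whole trajectory?*

The usual choice in (1) is the Bregman distance of a kernel $h$ (Censor and Zenios, 1992, Chen and Teboulle, 1993). The classical convergence proof needs two compatibility conditions between this distance and the topology. Pauwels (2023) showed that, for a continuous Legendre kernel on a compact set, these conditions force the set to be a polytope. This explains why the results for semidefinite and second-order cone constraints concern values and cluster points (Doljansky and Teboulle, 1998, Auslender and Teboulle, 2006). Convergence of iterates has been obtained under further hypotheses on the constraints (Kaplan and Tichatschke, 2007) or on the objective (Chen, Fan and So, 2026). Nonconvergent examples with specially built kernels are due to Bolte and Pauwels (2022) and, for policy mirror descent, to Li and Wei (2026). None of these results decides whether a well-chosen kernel works on a given set.

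We give three answers.

* **Jointly convex energies (Section 2).** The conjecture on $\varphi$-divergences fails for every $\varphi$. However, every $C$ carries a jointly convex $d$ for which relaxation with bounded steps and steepest descent are both interior and weakly convergent for admissible $\Phi$. The values converge at rates $O(1/\Lambda_k)$ and $O(1/t)$.
* **Kernels infinite on the boundary (Section 3).** In finite dimension, every $C$ has a Legendre kernel for which (1) converges for all admissible $\Phi$. Given a nondecreasing function $\omega$ tending to infinity, however slowly, the kernel can be chosen to give the rate $O(\omega(\Lambda_k)/\Lambda_k)$.
* **Finite kernels (Section 4).** These include the entropies, and they are the kernels for which the classical $O(1/\Lambda_k)$ estimate applies to every solution. Our main result is that a symmetric cone has a finite convergent kernel if and only if it is a product of half-lines and at most one Lorentz cone. On any other symmetric cone, each finite kernel fails for some $\mathcal C^\infty$ convex objective with one linear equality constraint.

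## 2. From relaxation to an interior dynamical system

Let $\varphi:\,]0,+\infty[\,\to\mathbb R_+$ be strictly convex with $\varphi(1)=0$. Let $\delta$ be the lower semicontinuous hull on $\mathbb R^2$ of the function $(r,s)\mapsto s\varphi(r/s)$, $r,s>0$. It is convex, nonnegative and positively homogeneous, is infinite outside $\mathbb R_+^2$, and vanishes exactly on the diagonal of $\mathbb R^2_+$.

The system $(\mathrm{ESD})_\varphi$ is the subgradient flow of $\Phi(x)+\sum_i\delta(x_i,y_i)$. If $\Phi$ is admissible for $C=\mathbb R^N_+$, each trajectory converges to some $(x^*,x^*)$ with $x^*\in S$. These facts are Lemma 4.1 and Theorem 4.1 of Attouch, Bolte and Redont (2002).

**PROPOSITION 2.1** *Let $\Phi\in\mathcal C^1(\mathbb R^N)$ be admissible, and let $(x,y)$ be a trajectory of $(\mathrm{ESD})_\varphi$ with limit $(x^*,x^*)$. If $\partial_i\Phi(x^*)>0$, then $x_i(t)=y_i(t)=0$ for all large $t$.*

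*Proof.* Put $w=(x_i,y_i)$. For large $t$ we have $\partial_i\Phi(x(t))\ge\gamma>0$. Since $-\dot w-(\partial_i\Phi(x),0)\in\partial\delta(w)$ and $\delta(0)=0$,

$$\tfrac{d}{dt}\tfrac12|w|^2\le-\gamma x_i-\delta(w)\quad\text{a.e.}$$

The function $w\mapsto\gamma x_i+\delta(w)$ is lower semicontinuous, positively homogeneous, and positive on $\mathbb R_+^2\setminus\{0\}$. It is therefore at least $c|w|$ on $\mathbb R^2_+$, for some $c>0$. So $|w|$ decreases at speed at least $c$ until it vanishes, and then stays zero. ∎

For example, with $\Phi(x)=\sum_i x_i$ every trajectory reaches the origin in finite time, whatever $\varphi$ is. The cause is the homogeneity of $\delta$, so we give up that property.

Return to a general $C\subset H$. Fix a continuous concave function $\rho:C\to\mathbb R_+$ that is positive exactly on $\operatorname{int}C$. The distance to $H\setminus C$ is always available. On the cone of $n\times n$ semidefinite matrices one may take $(\det x)^{1/n}$.

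**DEFINITION 2.1** *Set*

$$d_\rho(x,y)=\frac12|x-y|^2+\frac{|x-y|^4}{4\rho(x)}\qquad(x\in\operatorname{int}C,\ y\in H).$$

*Set $d_\rho(x,x)=0$ for $x\in\partial C$, and $d_\rho=+\infty$ in all other cases.*

The function $(v,r)\mapsto|v|^4/r$, extended to $r=0$ by lower semicontinuity, is convex on $H\times\mathbb R_+$ and nonincreasing in $r$. Hence $d_\rho$ is jointly convex and lower semicontinuous. It vanishes exactly on the diagonal of $C\times C$.

**LEMMA 2.1** *Let $x\in\operatorname{int}C$, $y\in H$, $v=x-y$ and $\mu=|v|^2/\rho(x)$. If $p$ is a subgradient of $\lambda\Phi+d_\rho(\cdot,y)$ at $x$, then for all $z\in C\cap\operatorname{dom}\Phi$,*

$$\lambda(\Phi(x)-\Phi(z))+\frac{\mu^2}{4}\rho(z)\le\langle(1+\mu)v-p,\,z-x\rangle+\frac\mu4|v|^2.\tag{2}$$

*Proof.* Write the subgradient inequality at $x+\tau(z-x)$, $0<\tau<1$. At that point, bound $\Phi$ from above and $\rho$ from below by their linear interpolations. Dividing by $\tau$ and letting $\tau\to0$ gives

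$$\langle p,z-x\rangle\le\lambda(\Phi(z)-\Phi(x))+(1+\mu)\langle v,z-x\rangle+\frac{\mu^2}4(\rho(x)-\rho(z)).$$

Finally, $\mu^2\rho(x)=\mu|v|^2$. ∎

Thus the barrier produces an error that the quadratic term can absorb. A similar absorption underlies the logarithmic-quadratic method on the orthant (Auslender, Teboulle and Ben-Tiba, 1999) and the relative error criterion of Solodov and Svaiter (1999).

**THEOREM 2.1** *Let $\Phi$ be admissible.*

a) *If $d=d_\rho$ and $(\lambda_k)$ is bounded, the sequence (1) is well defined, lies in $\operatorname{int}C$, and converges weakly to a point of $S$. Moreover $\Phi(x_k)-\Phi_*=O(1/\Lambda_k)$.*

b) *Let $\Psi(x,y)=\Phi(x)+d_\rho(x,y)$, $x_0\in\operatorname{dom}\Phi\cap\operatorname{int}C$ and $y_0\in\operatorname{int}C$. The solution of*

$$(\dot x,\dot y)+\partial\Psi(x,y)\ni0,\qquad(x(0),y(0))=(x_0,y_0),$$

*satisfies $x(t),y(t)\in\operatorname{int}C$ for all $t\ge0$. It converges weakly to some $(x^*,x^*)$ with $x^*\in S$, and*

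$$\Phi(x(t))-\Phi_*\le\frac{|x_0-z|^2+|y_0-z|^2}{2t}\qquad(z\in S,\ t>0).$$

*Proof.* a) The function minimized in (1) is proper, lower semicontinuous and strongly convex. If $x_k\in\operatorname{int}C$, it is infinite outside $\operatorname{int}C$. So $x_{k+1}$ exists, is unique and is interior.

Apply (2) with $x=x_{k+1}$, $y=x_k$, $p=0$. Since $2\langle v,z-x\rangle=|y-z|^2-|x-z|^2-|v|^2$, we obtain

$$\lambda_k(\Phi(x_{k+1})-\Phi(z))+\frac{\mu_k^2}4\rho(z)\le\frac{1+\mu_k}2\left(|x_k-z|^2-|x_{k+1}-z|^2\right).\tag{3}$$

For $z\in S$, this shows that $|x_k-z|$ is nonincreasing. For a fixed $z\in\operatorname{dom}\Phi\cap\operatorname{int}C$, it then gives $\mu_k^2\le c(1+\mu_k)$. Hence $\bar\mu=\sup_k\mu_k$ is finite.

The values $\Phi(x_k)$ are nonincreasing by (1). Summing (3) for $z\in S$ therefore yields

$$\Lambda_k(\Phi(x_k)-\Phi_*)\le\tfrac12(1+\bar\mu)|x_0-z|^2.$$

All weak cluster points lie in $S$, and Opial's lemma gives weak convergence.

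b) The function $\Psi$ is proper, convex and lower semicontinuous, and its minimizers are the pairs $(z,z)$ with $z\in S$. By Brézis (1973, Chap. III), the solution exists and is unique, its derivative is locally square integrable, and $\Psi$ is nonincreasing along it. Weak convergence follows from Bruck (1975). Boundedness and the rate follow by integrating

$$\tfrac d{dt}\tfrac12\left(|x-z|^2+|y-z|^2\right)\le\Phi_*-\Psi(x,y).$$

Since $d_\rho(x(t),y(t))$ is finite, $x(t)$ is interior whenever $y(t)$ is. Suppose that $y$ first meets $\partial C$ at a time $T$. Almost everywhere on $[0,T[$ we have $\dot y=(1+\mu)(x-y)$, and (2) holds with $\lambda=1$, $p=-\dot x$, $z=x_0$. As the trajectory is bounded, (2) gives $\mu^2\le c(1+\mu+|\dot x|)$.

Hence $A(t)=\int_0^t(1+\mu)\,ds$ is finite at $T$, and

$$y(T)=e^{-A(T)}y_0+\int_0^TA'(s)e^{A(s)-A(T)}x(s)\,ds .$$

This is a convex combination of $y_0\in\operatorname{int}C$, with positive weight, and a point of $C$. Therefore $y(T)\in\operatorname{int}C$, a contradiction. ∎

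If the constraint and the quartic term are dropped and $\Phi$ is $\mathcal C^2$, eliminating $y$ in b) gives (DIN) with $\alpha=2$, $\beta=1$. The system in b) is thus an interior version of (DIN) for arbitrary convex constraints.

## 3. Convergent Bregman kernels in general

From now on $H=\mathbb R^N$. A *Legendre kernel* on $C$ is a lower semicontinuous convex function $h$ such that:

* $\operatorname{int}\operatorname{dom}h=\operatorname{int}C$;
* $h$ is differentiable and strictly convex on $\operatorname{int}C$;
* $\partial h$ is empty on $\partial C$.

Then $\nabla h$ is a homeomorphism from $\operatorname{int}C$ onto $\operatorname{int}\operatorname{dom}h^*$ (Rockafellar, 1970, Th. 26.5). We write $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$.

**DEFINITION 3.1** *A Legendre kernel $h$ is* finite *if $\operatorname{dom}h=C$. It is* convergent *if the sequence (1) with $d=D_h$ converges for every admissible $\Phi$, every $x_0\in\operatorname{int}C$ and all steps with $\Lambda_k\to+\infty$.*

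The next lemma is classical (Chen and Teboulle, 1993). We state it with tangent functions, so that it also applies at solutions where $h$ is infinite.

**LEMMA 3.1** *Let $h$ be a Legendre kernel and $\Phi$ be admissible. The sequence (1) with $d=D_h$ is well defined and interior, and its cluster points belong to $S$. With $T_k(z)=h(x_k)+\langle\nabla h(x_k),z-x_k\rangle$, one has for $z\in C\cap\operatorname{dom}\Phi$*

$$\lambda_k\Phi(x_{k+1})+D_h(x_{k+1},x_k)\le\lambda_k\Phi(x_k),\tag{4}$$

$$T_{k+1}(z)-T_k(z)\ge\lambda_k(\Phi(x_{k+1})-\Phi(z)),\tag{5}$$

$$\Lambda_k(\Phi(x_k)-\Phi(z))\le D_h(z,x_0).\tag{6}$$

*Proof.* The convex function $D_h(\cdot,x_k)$ has $x_k$ as its only minimizer, so it is coercive, and $x_{k+1}$ exists. The sum rule shows that $x_{k+1}$ is interior, hence unique, and that

$$\nabla h(x_k)-\nabla h(x_{k+1})\in\lambda_k\partial\Phi(x_{k+1}).$$

Comparison with $x_k$ gives (4). The identity

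$$T_{k+1}(z)-T_k(z)=D_h(x_{k+1},x_k)+\langle\nabla h(x_{k+1})-\nabla h(x_k),z-x_{k+1}\rangle$$

gives (5). Summing (5) and using (4) and $T_k\le h$ gives (6). The infimum of $\Phi$ on $\operatorname{int}C$ is $\Phi_*$, so $\Phi(x_k)\to\Phi_*$ and cluster points are optimal. ∎

**LEMMA 3.2** *There is a smooth positive concave function $\rho$ on $\operatorname{int}C$ that tends to $0$ at every point of $\partial C$.*

*Proof.* After factoring out the lineality space, we may assume that $C$ contains no line. We use the function behind the universal barrier of Nesterov and Nemirovskii (1994). Let $s_C$ be the support function of $C$, and let $U$ be the set of unit vectors where $s_C$ is finite. This set has positive surface measure. Put

$$\rho(x)=\Big(\int_U(s_C(v)-\langle v,x\rangle)^{-N}dv\Big)^{-1/N}.$$

This function is smooth and positive on $\operatorname{int}C$, and it is concave by the reverse Minkowski inequality. The integral is $N$ times the volume of the polar set $(C-x)^\circ$. For $x\in\partial C$, that convex set has nonempty interior and contains a half-line, so its volume is infinite. Fatou's lemma concludes the proof. ∎

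**THEOREM 3.1** *Let $C\ne\mathbb R^N$ be closed and convex with nonempty interior. Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing and unbounded. There is a convergent Legendre kernel on $C$, smooth on $\operatorname{int}C$ and infinite on $\partial C$, such that for every admissible $\Phi$*

$$\Phi(x_k)-\Phi_*=O(\omega(\Lambda_k)/\Lambda_k).$$

*If the limit of $(x_k)$ lies on $\partial C$, it is the element of least norm of $S$.*

*Proof.* Let $\Theta(u)=\exp(\exp u)$. Choose positive numbers $s_j$, $j\ge1$, with $s_{j+1}\le s_j/2$ and $\omega(s_j^{-1/2})\ge\Theta(2j+2)$. Set

$$\chi(s)=\sum_{j\ge1}\frac1j\,e^{-s/s_j}\qquad(s>0).$$

This function is smooth, positive, convex and decreasing. It satisfies $\chi(0+)=+\infty$, and $\chi(s)\le J$ for $s\ge s_J$.

The numbers $\tau_j=s/s_j$ at least double with $j$, so $\sum_j\tau_je^{-\tau_j}\le\sum_j\min(\tau_j,1/\tau_j)\le4$. Thus $s|\chi'(s)|\le4$, and the terms with $j>J$ contribute at most $4/J$. It follows that $s\chi'(s)\to0$ as $s\to0$.

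With $\rho$ from Lemma 3.2, define on $\operatorname{int}C$

$$u(x)=\chi(\rho(x))+|x|^2,\qquad h=\Theta\circ u,$$

and put $h=+\infty$ elsewhere. Then $h$ is a Legendre kernel, and

$$D_h(z,x)\ge\Theta'(u(x))D_u(z,x)\ge|z-x|^2.\tag{7}$$

Let $y$ be the element of least norm of $S$. By (5), $T_k(y)\ge T_0(y)$. Since $\Theta'(u)=e^u\Theta(u)$ and $\Theta\ge1$, this implies

$$\langle\nabla u(x_k),x_k-y\rangle\le(1+|T_0(y)|)\,e^{-u(x_k)}.$$

Concavity and positivity of $\rho$ give $\langle\nabla\rho(x),y-x\rangle\ge-\rho(x)$. Also $2\langle x,x-y\rangle=|x|^2-|y|^2+|x-y|^2$. Hence

$$|x_k|^2-|y|^2+|x_k-y|^2\le(1+|T_0(y)|)\,e^{-u(x_k)}+\rho(x_k)\,|\chi'(\rho(x_k))|.\tag{8}$$

The right side is bounded, so $(x_k)$ is bounded. Let $\bar x\in S$ be a cluster point.

If $\bar x$ is interior, then $D_h(\bar x,x_k)$ tends to $0$ along a subsequence, and it is nonincreasing by (5). By (7), $x_k\to\bar x$.

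If $\bar x\in\partial C$, the right side of (8) tends to $0$ along the subsequence. Since $|\bar x|\ge|y|$, we get $\bar x=y$. So, when there is no interior cluster point, $x_k\to y$.

It remains to prove the rate. Fix $\hat x\in\operatorname{dom}\Phi\cap\operatorname{int}C$. For large $\Lambda=\Lambda_k$, let $z=y+(\hat x-y)/\Lambda$, and define $J$ by $s_{J+1}\le\Lambda^{-2}<s_J$. Then $\rho(z)\ge\rho(\hat x)/\Lambda\ge s_{J+1}$. Hence $u(z)\le J+1+|z|^2\le2J+2$, and $h(z)\le\omega(\Lambda)$. Since $\Phi(z)-\Phi_*=O(1/\Lambda)$ and $T_0(z)$ is bounded, (6) gives the result. ∎

## 4. Entropy-like kernels on symmetric cones

We now show that the blow-up in Theorem 3.1 cannot be avoided in general.

A symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra $V$. We equip $V$ with the inner product $\operatorname{tr}(x\circ y)$, and refer to Faraut and Korányi (1994, Chaps. III–V) for the standard facts used below. The cone is a product of irreducible factors. Those of rank one are half-lines. Those of rank two are the Lorentz cones $\mathbb L^n$, $n\ge3$. The cone of $n\times n$ semidefinite matrices has rank $n$.

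The *entropy* of $K$ is $h(x)=\operatorname{tr}(x\circ\log x-x)$. It is a finite Legendre kernel with gradient $\log x$, and it is strongly convex on bounded subsets of $K$. These properties follow from the calculus of spectral functions (Baes, 2007).

**THEOREM 4.1** *For a symmetric cone $K$, the following are equivalent:*

(i) *$K$ has a finite convergent Legendre kernel;*

(ii) *the entropy of $K$ is convergent;*

(iii) *$K$ is a product of half-lines and at most one Lorentz cone.*

*Suppose that* (iii) *fails, and let $B=\{x\in K:\operatorname{tr}x=1\}$. For every finite Legendre kernel $h$ on $K$ there is a convex $f\in\mathcal C^\infty(V)$, with bounded derivatives of all positive orders, that has the following property. For each $\bar\lambda>0$ there is a nonempty open set of starting points in the relative interior of $B$ from which the method (1), with $d=D_h$ and*

$$\Phi=f\ \text{ on }\{\operatorname{tr}x=1\},\qquad\Phi=+\infty\ \text{ elsewhere},$$

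*fails to converge for all steps $\lambda_k\le\bar\lambda$ with $\Lambda_k\to+\infty$. The same holds for mirror descent applied to $f$ on $B$ with the kernel $h|_B$.*

The idea is to keep the iterates at a large Bregman distance from the solution set while they approach it in norm. Their position is then determined, up to a controlled error, by the shape of $B$ alone. That curvature allows such points near the boundary was observed by Pauwels (2023). Here a whole trajectory has to stay among them.

### 4.1. The geometric hypothesis

Let $B$ be a compact convex set with nonempty interior in a Euclidean space, and let $h$ be a Legendre kernel on $B$. We say that $(G)$ holds if there are affine functions $\pi_1,\pi_2,\theta_1,\theta_2$ and $\varepsilon_0>0$ such that, with $z=1-\pi_1-\pi_2$:

$(G_1)$ On $B$ one has $\pi_i\ge0$, $z\ge0$ and $\theta_i^2\le\pi_iz$, for $i=1,2$.

$(G_2)$ The kernel $h$ is bounded on a family of points $X_i(\varepsilon)\in B$, $i=1,2$, $|\varepsilon|\le\varepsilon_0$, at which

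$$\theta_i=\frac{\varepsilon}{1+\varepsilon^2},\qquad\theta_{3-i}=0,\qquad z=\frac{\varepsilon^2}{1+\varepsilon^2}.$$

**LEMMA 4.1** *Suppose that* (iii) *fails and that $h$ is a finite Legendre kernel on $K$. Then the restriction of $h$ to the hyperplane $\{\operatorname{tr}x=1\}$ is a Legendre kernel on $B=K\cap\{\operatorname{tr}x=1\}$, and $(G)$ holds.*

*Proof.* The first assertion follows from the sum rule, since the hyperplane meets $\operatorname{int}K$.

Either one factor has rank at least three, or two factors have rank at least two. In both cases a Jordan frame contains elements $p_1\ne p_2$ and $q_1,q_2\notin\{p_1,p_2\}$, with $q_i$ in the same simple factor as $p_i$. We allow $q_1=q_2$. In the Peirce space of the pair $(p_i,q_i)$, choose $u_i$ with $u_i^2=p_i+q_i$. Then $|u_i|^2=2$, and $u_1,u_2$ are orthogonal to each other and to the frame. Set

$$\pi_i(x)=\langle p_i,x\rangle,\qquad\theta_i(x)=\tfrac12\langle u_i,x\rangle,\qquad X_i(\varepsilon)=\frac{p_i+\varepsilon u_i+\varepsilon^2q_i}{1+\varepsilon^2}.$$

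For $3\times3$ matrices, this means $\pi_i=x_{ii}$, $\theta_i=x_{i3}$ and $z=x_{33}$.

Each $X_i(\varepsilon)$ is an idempotent of trace one, hence primitive, and it gives the values required in $(G_2)$. For $x\in B$ we have $\pi_i(x)\ge0$ and $z(x)\ge\langle q_i,x\rangle\ge0$. Since $\langle X_i(\varepsilon),x\rangle\ge0$ for every real $\varepsilon$, we get $\theta_i(x)^2\le\pi_i(x)\langle q_i,x\rangle$. This proves $(G_1)$.

It remains to bound $h$. Let $\Gamma$ be the product of the identity components of the automorphism groups of the simple factors. This compact group acts transitively on the primitive idempotents of each factor. The function $g\mapsto\max_ih(gp_i)$ is finite and lower semicontinuous on $\Gamma$. By Baire's theorem, it is bounded above near some $g_0$.

Replace $p_i,q_i,u_i$ by their images under $g_0$. Orbit maps of a compact group are open onto their orbits. So $h$ is now bounded on the primitive idempotents near $p_i$, and these include $X_i(\varepsilon)$ for small $\varepsilon$. ∎

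### 4.2. The objective function

Assume $(G)$ and write $\theta=(\theta_1,\theta_2)$. Then $|\theta|^2\le z$ on $B$. Moreover $z>0$ on $\operatorname{int}B$, because $z$ is affine, nonnegative and not constant. Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$, and put

$$\xi=\big(\theta,\sqrt{z-|\theta|^2}\big)\in\mathbb R^3,\qquad\ell_a=z-2\langle a,\theta\rangle\quad(a\in\mathbb R^2).$$

On $B$ we have

$$|\xi|^2=z,\qquad|\xi-a|^2=\ell_a+|a|^2.\tag{9}$$

Thus balls centered in $\mathbb R^2$, in the variable $\xi$, correspond to half-spaces in the variable $x$.

We use a nested family of such balls whose centers turn slowly. Rotating level sets also underlie the examples of Daniilidis, Ley and Sabourau (2010) and of Bolte and Pauwels (2022). For $0<r\le1/3$, let

$$L(r)=\log\frac1r,\qquad e(r)=(\cos\log L(r),\,\sin\log L(r)),$$

$$\gamma(r)=re(r),\qquad R(r)=r\big(1+L(r)^{-2}\big).$$

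Then $|e'|=1/(rL)$ and

$$|\gamma'|=\sqrt{1+L^{-2}}<1+L^{-2}+2L^{-3}=R'.$$

So $|\xi-\gamma(r)|-R(r)$ is strictly decreasing in $r$. The affine function

$$A_r=\ell_{\gamma(r)}+r^2-R(r)^2$$

equals $|\xi-\gamma(r)|^2-R(r)^2$ on $B$. Consequently,

$$x\in B,\quad A_r(x)\ge0,\quad0<r'<r\quad\Longrightarrow\quad A_{r'}(x)>0.\tag{10}$$

**LEMMA 4.2** *There is a nonnegative convex $\mathcal C^\infty$ function $f$ on the ambient space, with bounded derivatives of all positive orders, such that on $\operatorname{int}B$*

$$\nabla f(x)=m(x)\nabla\ell_{c(x)},$$

*where $m$ is continuous, $0<m\le1$ and $|c|\le1/3$. If moreover $A_r(x)=0$ for some $r\le1/3$, then*

$$|c(x)-\gamma(r)|\le6r^2,\qquad\ell_{c(x)}(x)\le39\,r^2/L(r)^2.\tag{11}$$

*Proof.* Let $\sigma$ be the smooth convex function with $\sigma(s)=0$ for $s\le0$ and $\sigma'(s)=e^{-1/s}$ for $s>0$. For $j\ge3$, put

$$\nu_j=\min\{\sigma'(A_{1/(j+1)}(x)):x\in B,\ A_{1/j}(x)\ge0\},$$

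with $\nu_j=1$ if the set is empty. By (10) and compactness, $0<\nu_j\le1$. Define $b_3=1/2$, $b_4=1/4$ and $b_{j+2}=\nu_jb_{j+1}/(2j)$ for $j\ge3$. Then

$$\sum_{j\ge3}b_j\le1,\qquad\sum_{i\ge j+2}b_i\le\nu_jb_{j+1}/j.$$

Set

$$f=\sum_{j\ge3}b_j\,\sigma\circ A_{1/j}.$$

The coefficients of the $A_{1/j}$ are uniformly bounded, and so is each derivative of $\sigma$ of positive order. This gives the stated regularity.

Let $m(x)$ be the sum of the weights $b_j\sigma'(A_{1/j}(x))$, and let $c(x)$ be the corresponding weighted mean of the points $\gamma(1/j)$. Since $A_r(x)\to z(x)$ as $r\to0$, we have $m>0$ on $\operatorname{int}B$. The formula for $\nabla f$ follows because $a\mapsto\ell_a$ is affine.

Suppose that $A_r(x)=0$, and let $j$ be the least integer with $1/j<r$. By (10), the weights of index less than $j$ vanish, and $A_{1/j}(x)>0$. For $i=j$ and $i=j+1$ we have $0<r-1/i\le2r^2$, so $|\gamma(1/i)-\gamma(r)|\le4r^2$. The indices $i\ge j+2$ carry a fraction at most $1/j<r$ of the total weight, and for them $|\gamma(1/i)-\gamma(r)|\le2r$. This proves the first inequality.

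Finally, $|\theta(x)|\le r+R(r)\le3r$. Hence

$$\ell_{c(x)}(x)\le R(r)^2-r^2+36r^3\le3r^2/L(r)^2+36r^3.$$

The second inequality follows from $rL(r)^2\le1$. ∎

### 4.3. Nonconvergence

The proximal method and mirror descent for $f$ on $B$ both read

$$\nabla h(x_{k+1})=\nabla h(x_k)-\lambda_k\nabla f(\tilde x_k),\tag{12}$$

with $\tilde x_k=x_{k+1}$ for the former and $\tilde x_k=x_k$ for the latter. Since $B$ is compact, $\nabla h$ is onto, so mirror descent is well defined too.

**PROPOSITION 4.1** *Assume $(G)$, let $f$ be as in Lemma 4.2, and let $\bar\lambda>0$. There is a nonempty open set of starting points in $\operatorname{int}B$ such that, for either scheme and all steps $\lambda_k\le\bar\lambda$ with $\Lambda_k\to+\infty$,*

$$\limsup_k\pi_1(x_k)\ge\frac{24}{25},\qquad\liminf_k\pi_1(x_k)\le\frac1{25}.$$

*Proof.* **Step 1: locating the minimizer of a tilted kernel.** For $|\zeta|<1$, let $h_\zeta=h-\langle\zeta,\cdot\rangle+\text{const}$. Choose the constant and $M\ge1$, independently of $\zeta$, so that $h_\zeta\ge0$ on $B$ and $h_\zeta\le M$ at the points of $(G_2)$. Replacing $h$ by $h_\zeta$ does not change (12).

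For $t>0$ and $a\in\mathbb R^2$, let $x(t,a)\in\operatorname{int}B$ be the minimizer of $h_\zeta+t\ell_a$, and let $-\psi(t,a)$ be the minimal value. The map $x(\cdot,\cdot)$ is continuous. By (9),

$$\psi(t,a)\le t\big(|a|^2-|\xi(x(t,a))-a|^2\big)\le t|a|^2.\tag{13}$$

Suppose that

$$|a|\le\min(\varepsilon_0,1/10),\qquad t|a|^2\ge100M.\tag{14}$$

Testing with $X_i(a_i)$ gives

$$\psi(t,a)\ge\frac{ta_i^2}{1+a_i^2}-M\ge ta_i^2-t|a|^4-M\ge ta_i^2-\frac{t|a|^2}{50}\qquad(i=1,2).$$

Together with (13), this yields

$$\psi(t,a)\ge0.48\,t|a|^2,\qquad|\xi(x(t,a))-a|^2\le\min(a_1^2,a_2^2)+\frac{|a|^2}{50}\le0.52\,|a|^2.\tag{15}$$

**Step 2: the iteration in the variables $(t,a)$.** Let $\Delta=\bar\lambda\max_Bf$. For a small $\alpha_0>0$, set

$$a^0=\alpha_0e(\alpha_0),\qquad t_0=\frac{1000M+10\Delta}{\alpha_0^2},\qquad x_0=x(t_0,a^0).$$

As $\zeta$ runs over the open unit ball, $x_0=(\nabla h)^{-1}(\zeta-t_0\nabla\ell_{a^0})$ runs over an open set.

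Put $m_k=\lambda_km(\tilde x_k)$ and $c_k=c(\tilde x_k)$. By (12) and induction, $x_k=x(t_k,a^k)$, where

$$t_{k+1}=t_k+m_k,\qquad a^{k+1}=(1-\beta_k)a^k+\beta_kc_k,\qquad\beta_k=m_k/t_{k+1}.$$

Write $\psi_k=\psi(t_k,a^k)$. We claim that

$$\psi_{k+1}\ge\psi_k-m_k\ell_{c_k}(\tilde x_k)-\delta_k,\qquad\delta_k\ge0,\qquad\sum_k\delta_k\le\Delta.\tag{16}$$

For mirror descent, test the minimum defining $\psi_{k+1}$ at $x_k$, and take $\delta_k=0$. For the proximal method, evaluate it at $x_{k+1}$. This gives equality with $\delta_k=D_h(x_{k+1},x_k)$, and (4) bounds the sum of these terms by $\Delta$.

**Step 3: an invariant region.** Write $\alpha_k=|a^k|$ and $L_k=L(\alpha_k)$. We show that, if $\alpha_0$ is small enough, then for all $k$

$$0<\alpha_k\le\alpha_0,\qquad\Big|\frac{a^k}{\alpha_k}-e(\alpha_k)\Big|\le\frac1{50},\qquad\psi_k\ge200M.\tag{17}$$

All implied constants below depend only on $\bar\lambda$. The smallness required of $\alpha_0$ depends only on $\bar\lambda$ and $\varepsilon_0$.

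By (15), $\psi_0\ge400M+4\Delta$, so (17) holds for $k=0$. Assume that it holds up to index $k$, and abbreviate $\alpha=\alpha_k$, $\beta=\beta_k$, $L=L_k$, $e=e(\alpha_k)$.

*The step is small.* By (13), $t_k\alpha^2\ge200M$. Hence $\beta$, $|a^{k+1}-a^k|$ and $t_{k+1}/t_k-1$ are all at most $\bar\lambda\alpha^2$. In particular $0.9\alpha\le\alpha_{k+1}\le1.1\alpha$, and (14) holds at both indices $k$ and $k+1$. For either choice of $\tilde x_k$, (15) and (17) give

$$|\xi(\tilde x_k)-\alpha e|\le\big(\sqrt{0.52}+0.02+O(\alpha)\big)\alpha\le0.75\,\alpha.$$

*The gradient has a controlled direction.* For $\alpha/10\le r\le\alpha$ we have $\gamma(r)=re+O(\alpha/L)$ and $R(r)=r+O(\alpha/L)$. Therefore

$$|\xi(\tilde x_k)-\gamma(0.1\alpha)|\ge0.15\,\alpha-O(\alpha/L)>R(0.1\alpha),$$

$$|\xi(\tilde x_k)-\gamma(0.9\alpha)|\le0.85\,\alpha+O(\alpha/L)<R(0.9\alpha).$$

So $A_r(\tilde x_k)=0$ for some $r\in[0.1\alpha,0.9\alpha]$. By (11),

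$$c_k=re+O(\alpha/L),\qquad\ell_{c_k}(\tilde x_k)\le39\,\alpha^2/L^2.\tag{18}$$

In particular $|c_k|\le0.95\alpha$, so

$$(1-2\beta)\alpha\le\alpha_{k+1}\le(1-\beta/20)\alpha.\tag{19}$$

This proves the first condition of (17) at index $k+1$.

*The angle stays small.* Let $\kappa=1-1/5000$. For a unit vector $v$, the inequality $|v-e|\le1/50$ means $\langle v,e\rangle\ge\kappa$. The function $Q(a)=\langle a,e\rangle-\kappa|a|$ is concave, and $Q(a^k)\ge0$. By (18),

$$Q(a^{k+1})\ge\beta Q(c_k)\ge\beta\alpha\Big(\frac{1-\kappa}{10}-O(1/L)\Big).$$

By (19), $|e(\alpha_{k+1})-e|=O(\beta/L)$. Replacing $e$ by $e(\alpha_{k+1})$ therefore changes $Q(a^{k+1})$ by $O(\beta\alpha/L)$, and leaves it nonnegative. This is the second condition.

*The quantity $\psi$ stays large.* By (15), (18) and $t_{k+1}\le2t_k$,

$$m_k\ell_{c_k}(\tilde x_k)\le78\,\beta t_k\alpha^2/L^2\le\eta_k\psi_k,\qquad\text{where }\eta_k=200\beta_k/L_k^2.$$

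By (19), $L_{k+1}-L_k\ge\beta_k/20$ and $L_{k+1}\le2L_k$. Hence

$$\eta_k\le8000\Big(\frac1{L_k}-\frac1{L_{k+1}}\Big).$$

The same estimates hold at all earlier indices, so $\sum_{j\le k}\eta_j\le8000/L_0\le1/2$. Iterating (16), we obtain

$$\psi_{k+1}\ge\psi_0\prod_{j\le k}(1-\eta_j)-\Delta\ge\frac{\psi_0}2-\Delta\ge200M.$$

This completes the induction.

**Step 4: the iterates keep turning.** Suppose that $(t_k)$ is bounded. Then $\sum_km_k$ and $\sum_k\beta_k$ are finite, so $(t_k,a^k)$ converges. Hence $x_k$ converges to an interior point, where $m>0$. This contradicts $\sum_k\lambda_km(\tilde x_k)<+\infty$ and $\Lambda_k\to+\infty$.

Thus $\prod_{j<k}(1-\beta_j)=t_0/t_k\to0$, so $\sum_k\beta_k=+\infty$. By (19), $\alpha_k\to0$. Since $\beta_k\le\bar\lambda\alpha_k^2$, also $\alpha_{k+1}/\alpha_k\to1$. The angle $\log L_k$ therefore tends to infinity with increments tending to zero. So every unit vector is a cluster point of $e(\alpha_k)$.

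Take a subsequence along which $e(\alpha_k)\to(1,0)$. Along it, eventually $|a^k-\alpha_k(1,0)|\le\alpha_k/40$, by (17). Then (15) gives $|\xi(x_k)-a^k|\le0.15\,\alpha_k$. Hence

$$|\xi(x_k)-\alpha_k(1,0,0)|\le\alpha_k/5.$$

The angle between $\xi(x_k)$ and the first axis thus has sine at most $1/5$. By $(G_1)$ and (9),

$$\pi_1(x_k)\ge\frac{\theta_1(x_k)^2}{|\xi(x_k)|^2}\ge\frac{24}{25}.$$

In the same way, $\pi_2(x_k)\ge24/25$ along another subsequence. Since $\pi_1+\pi_2\le1$, the proof is complete. ∎

### 4.4. Proof of Theorem 4.1

Suppose that (iii) fails. By Lemma 4.1, Proposition 4.1 applies to $B$. The formula for $f$ makes sense on all of $V$, with the same regularity. For a starting point in $B$, the method (1) for $\Phi$ is the proximal method for $f$ on $B$ with the restricted kernel. This proves the last part of the theorem, and hence (i) ⇒ (iii). The implication (ii) ⇒ (i) is clear.

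It remains to prove (iii) ⇒ (ii). Let $K=\mathbb R^m_+\times\mathbb L^n$. The case without a Lorentz factor is covered by Case 1 below. Write

$$x_k=(u_k,X_k),\qquad X_k=\mu_kp_k+\nu_kq_k,$$

where $\mu_k\ge\nu_k>0$ and $(p_k,q_k)$ is a Jordan frame of the Lorentz factor. Let $h_{\mathbb L}$ be the entropy of that factor, and let

$$\mathrm{KL}(v,u)=\sum_i\big(v_i\log(v_i/u_i)-v_i+u_i\big),$$

extended by lower semicontinuity. For $y=(v,Y)\in K$,

$$D_h(y,x_k)=\mathrm{KL}(v,u_k)+h_{\mathbb L}(Y)+\mu_k+\nu_k-(\operatorname{tr}Y)\log\mu_k+\langle Y,q_k\rangle\log\frac{\mu_k}{\nu_k}.\tag{20}$$

For $y\in S$, this quantity is nonincreasing by (5), so it has a finite limit $D(y)$. The last term of (20) is nonnegative, so $(u_k)$ and $(\mu_k)$ are bounded. Thus $(x_k)$ is bounded, and its cluster points lie in $S$.

*Case 1: some cluster point $\bar x=(\bar u,\bar X)$ has $\bar X=0$ or $\bar X\in\operatorname{int}\mathbb L^n$.* Along the corresponding subsequence, $D_h(\bar x,x_k)\to0$. Hence $D(\bar x)=0$, and strong convexity on bounded sets gives $x_k\to\bar x$.

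*Case 2: the Lorentz component of every cluster point has rank one.* Let $\bar x=(u,\mu p)$ and $\bar x'=(u',\mu'p')$ be two cluster points, where $\mu,\mu'>0$ and $p,p'$ are primitive idempotents.

Along a subsequence converging to $\bar x$, we have $\mu_k\to\mu$, $\nu_k\to0$ and $p_k\to p$. Boundedness of (20) for $y=\bar x'$ forces $\langle p',q_k\rangle\to0$. Hence $\langle p',p\rangle=1$, that is, $p'=p$.

Put $W_k=\langle p,q_k\rangle\log(\mu_k/\nu_k)$. For $y=(v,\tau p)$, formula (20) becomes

$$D_h(y,x_k)=\mathrm{KL}\big((v,\tau),(u_k,\mu_k)\big)+\nu_k+\tau W_k.$$

Taking $y=\bar x$ shows that $W_k\to D(\bar x)/\mu$ along our subsequence. Taking $y=\bar x'$ then gives

$$\frac{D(\bar x')}{\mu'}\ge\frac1{\mu'}\mathrm{KL}\big((u',\mu'),(u,\mu)\big)+\frac{D(\bar x)}{\mu}.$$

The same inequality holds with the two cluster points exchanged. Adding the two inequalities shows that both divergences vanish. Therefore $\bar x=\bar x'$. ∎

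**REMARKS.** 1. Finiteness of $h$ was used only to obtain $(G_2)$. If $h$ is bounded on $B$, the Baire argument is unnecessary. So, when (iii) fails, a single function $f$ defeats all the Legendre kernels that are bounded on $B$. Only the starting points depend on the kernel.

2. On the semidefinite cone, the Bregman distance of the entropy is the quantum relative entropy, which is jointly convex (Lindblad, 1974). By Bruck's theorem, the steepest descent of the lower semicontinuous energy $\Phi(x)+D_h(x,y)$ converges for every admissible $\Phi$. By Theorem 4.1, relaxation of the same energy need not converge for matrices of order at least three. So the passage from relaxation to steepest descent proposed by Attouch, Bolte and Redont can restore convergence.

3. The starting points in Proposition 4.1 lie close to the boundary, and $f$ is not analytic. We make no claim about a prescribed starting point or about analytic objectives. Theorem 3.1 is an existence result and does not address the cost of a step. We also leave open the description of all convex sets, beyond symmetric cones, that have a finite convergent kernel.

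## References

ATTOUCH, H., BOLTE, J. and REDONT, P. (2002) Optimizing properties of an inertial dynamical system with geometric damping. Link with proximal methods. *Control and Cybernetics*, **31**, No. 3.

AUSLENDER, A. and TEBOULLE, M. (2006) Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, **16**, 697–725.

AUSLENDER, A., TEBOULLE, M. and BEN-TIBA, S. (1999) Interior proximal and multiplier methods based on second order homogeneous kernels. *Math. Oper. Res.*, **24**, 645–668.

BAES, M. (2007) Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. *Linear Algebra Appl.*, **422**, 664–700.

BOLTE, J. and PAUWELS, E. (2022) Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, **195**, 553–603.

BRÉZIS, H. (1973) *Opérateurs maximaux monotones.* North-Holland.

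BRUCK, R.E. (1975) Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, **18**, 15–26.

CENSOR, Y. and ZENIOS, S.A. (1992) Proximal minimization algorithm with D-functions. *J. Optim. Theory Appl.*, **73**, 451–464.

CHEN, G. and TEBOULLE, M. (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, **3**, 538–543.

CHEN, H., FAN, J. and SO, A.M.-C. (2026) A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

DANIILIDIS, A., LEY, O. and SABOURAU, S. (2010) Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *J. Math. Pures Appl.*, **94**, 183–199.

DOLJANSKY, M. and TEBOULLE, M. (1998) An interior proximal algorithm and the exponential multiplier method for semidefinite programming. *SIAM J. Optim.*, **9**, 1–13.

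FARAUT, J. and KORÁNYI, A. (1994) *Analysis on Symmetric Cones.* Oxford University Press.

KAPLAN, A. and TICHATSCHKE, R. (2007) Interior proximal method for variational inequalities on non-polyhedral sets. *Discuss. Math. Differ. Incl. Control Optim.*, **27**, 71–93.

LI, W. and WEI, K. (2026) Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853.

LINDBLAD, G. (1974) Expectations and entropy inequalities for finite quantum systems. *Comm. Math. Phys.*, **39**, 111–119.

NESTEROV, Y. and NEMIROVSKII, A. (1994) *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.

PAUWELS, E. (2023) On the nature of Bregman functions. arXiv:2302.02689.

ROCKAFELLAR, R.T. (1970) *Convex Analysis.* Princeton University Press.

SOLODOV, M.V. and SVAITER, B.F. (1999) A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, **7**, 323–345.
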